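# The exact parameter range of the relaxed inertial normal S-iterative method for centred Lipschitz operators, with applications to three extragradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Sahu proved weak convergence of the relaxed inertial normal S-iterative method for a Lipschitz continuous, $\kappa$-strongly quasi-nonexpansive operator $T$, assuming relaxation below $1+\kappa$ and small nondecreasing inertia. We keep his demiclosedness setting and measure Lipschitz continuity by the constant of $(1+\kappa)T-\kappa I$. For each resulting class of operators we give an explicit parameter condition that is necessary and sufficient for weak convergence. It always permits relaxation beyond $1+\kappa$. The best residual is $o(1/\sqrt n)$ when the condition holds strictly, and an unbounded orbit exists in $\mathbb R^3$ when it fails. For firmly nonexpansive operators, with relaxation at most $b$ and inertia at most $\theta$, the condition is
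$$\frac{2b^2}{(1+b)^2}+\frac{\theta(1+\theta)}{(1-\theta)^2}\le 1 .$$
Up to its boundary, this inequality also gives the exact small-stepsize range of the normal S-iterative versions of the Korpelevich, Tseng and subgradient extragradient methods, for pseudo-monotone Lipschitz variational inequalities with demiclosed residual.

**Keywords** Algorithmic operator · Normal S-iterative method · Inertia · Over-relaxation · Extragradient method · Variational inequality problem

**Mathematics Subject Classification** 47H05 · 47H09 · 47J26

## 1 Introduction

### 1.1 Relaxed inertial methods for quasi-nonexpansive operators

Let $X$ be a real Hilbert space. To compute a fixed point of a *seed operator* $S:X\to X$, Sahu [16] iterates an auxiliary *algorithmic operator* $T$. Building on the normal S-iteration of [15], he introduced the relaxed inertial normal S-iterative method
$$
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=(1-\alpha_n)w_n+\alpha_nTw_n,\qquad x_{n+1}=Ty_n. \tag{1}
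$$
In [16, Theorem 3.4 and Proposition 3.2], $T$ is $\beta$-Lipschitz and $\kappa$-strongly quasi-nonexpansive, $\{\theta_n\}$ is nondecreasing, and
$$
0<a\le\alpha_n\le b<1+\kappa,\qquad \theta_n\le\theta<\frac{\mathcal E}{1+\mathcal E+\max\{1,\mathcal E\}},\qquad \mathcal E=\frac{a(1+\kappa-b)}{2(1+b^2\beta^2)}. \tag{2}
$$
The conclusions are weak convergence and $\min_{i\le n}\|x_i-Tx_i\|=o(1/\sqrt n)$.

Another range follows from the theory of the inertial Mann method, developed by Alvarez and Attouch [2], Attouch and Cabot [3], and Maulén, Fierro and Peypouquet [14]. Put
$$
\Theta=\Theta(\theta)=\frac{\theta(1+\theta)}{(1-\theta)^2},\qquad K_\infty(\alpha)=\frac{\kappa(1+\kappa-\alpha)}{1+\kappa-\alpha+\kappa\alpha}.
$$
For $\alpha<1+\kappa$, the composition rule in [6, Chapter 2] shows that $T((1-\alpha)I+\alpha T)$ is $K_\infty(\alpha)$-strongly quasi-nonexpansive. Hence [14, Theorem 6 and (18)] applies to (1) with $\alpha_n\equiv\alpha$ if
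$$
\alpha<1+\kappa\quad\text{and}\quad \Theta<K_\infty(\alpha). \tag{3}
$$
Products with a factor relaxed beyond the classical bound are studied in [4, 7, 8], where the product is then under-relaxed. Method (1) has no such correction. Long steps without correction are known to work in convex minimization [1, 11], where function values are available.

### 1.2 Variational inequality problems

For a nonempty closed convex set $C\subseteq X$ and $F:X\to X$, the problem $\mathrm{VI}(C,F)$ asks for $p\in C$ with $\langle Fp,x-p\rangle\ge0$ for all $x\in C$. For pseudo-monotone Lipschitz $F$, the operators of Korpelevich's method [12], Tseng's method [18] and the subgradient extragradient method [9] are strongly quasi-nonexpansive algorithmic operators [16]. Inserting them in (1) gives the methods RInS-KEM, RInS-TEM and RInS-SEM of [16]; see also [17].

### 1.3 Observations

- (O1) Both (2) and (3) stop at $\alpha=1+\kappa$, where their inertial bounds vanish.
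- (O2) Condition (3) treats the two evaluations of $T$ as if they came from unrelated operators.
- (O3) Neither argument compares the second evaluation of one iteration with the first evaluation of the next.

This suggests two questions.

- (Q1) For exactly which $a,b,\theta$ does (1) converge?
- (Q2) Do the three extragradient methods have a common optimal parameter range?

### 1.4 Contributions

Theorem 3.1 answers (Q1), boundary included, when the Lipschitz constant is measured as in Definition 2.1. Every operator in Sahu's theorem has a finite constant of this kind. The range always contains pairs with $b>1+\kappa$ and $\theta>0$.

Theorem 3.2 uses the ordinary Lipschitz constant $\beta\ge1$ and contains both (2) and (3). It is sharp, up to the boundary, if $\theta=0$ or $b\le1$. For the ordinary constant we do not determine the exact range in the remaining case.

Theorem 4.1 answers (Q2) for small stepsizes, up to the boundary.

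The main new step is a Lyapunov inequality that exploits (O3). Adding a multiple of an operator inequality to a quadratic Lyapunov function is a standard device [13], and planar rotating orbits were used as counterexamples for the heavy-ball method in [10]. The particular Lyapunov inequality and the nonlinear counterexamples below are, to our knowledge, new.

### 1.5 Organization of the paper

Section 2 collects the tools. Section 3 contains the convergence theory and Section 4 its application to variational inequalities. Section 5 compares the parameter ranges, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Mathematical preliminaries

Throughout, $\kappa>0$ and $c=1+\kappa$. An operator $T:X\to X$ is *$\kappa$-strongly quasi-nonexpansive* if $\operatorname{Fix}(T)\ne\emptyset$ and, for all $x\in X$ and $p\in\operatorname{Fix}(T)$,
$$
e_p(x):=\|x-p\|^2-\|Tx-p\|^2-\kappa\|Tx-x\|^2=-2\langle Tx-x,x-p\rangle-c\|Tx-x\|^2\ge0 .
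$$
Put $N=cT-\kappa I$. Since $\|Nx-p\|^2=\|x-p\|^2-c\,e_p(x)$, this property says exactly that $N$ is quasi-nonexpansive.

**Definition 2.1** Let $1\le\beta<\infty$ and $\gamma=1+c(\beta-1)$. We call $T$ *centred $\beta$-Lipschitz* (relative to $\kappa$) if $N$ is $\gamma$-Lipschitz.

**Remark 2.1**

(i) A centred $\beta$-Lipschitz operator is $\beta$-Lipschitz. A $\beta$-Lipschitz operator is centred $(\beta+2\kappa/c)$-Lipschitz.

(ii) The centred $1$-Lipschitz operators are the $1/c$-averaged operators. For $\kappa=1$ they are the firmly nonexpansive operators.

(iii) Put $P=x-x'$ and $E=Tx-Tx'-\beta P$. Then $Nx-Nx'=cE+\gamma P$, so Definition 2.1 is equivalent to
$$
\frac c\gamma\|E\|^2+2\langle E,P\rangle\le0\qquad\text{for all }x,x'\in X. \tag{4}
$$

We work in the setting of [16]:

**(A)** $S,T:X\to X$ satisfy $\emptyset\ne\operatorname{Fix}(S)\subseteq\operatorname{Fix}(T)$, the operator $I-S$ is demiclosed at zero, and $u_n-Tu_n\to0$ implies $u_n-Su_n\to0$ for every bounded sequence $\{u_n\}$.

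Demiclosedness at zero means that $u_n\rightharpoonup u$ and $u_n-Su_n\to0$ imply $u=Su$.

We use Opial's lemma [5]: if $\lim\|x_n-p\|$ exists for every $p$ in a nonempty set containing all weak cluster points of $\{x_n\}$, then $\{x_n\}$ converges weakly to a point of that set. We also use that $\sum t_n^2<\infty$ implies $\min_{i\le n}|t_i|=o(1/\sqrt n)$.

**Lemma 2.1** *Let $\{x_n\}$ be bounded and $v_n=x_n-x_{n-1}$. If $v_n-\tau_nv_{n+1}\to0$ for a bounded sequence $\tau_n\ge1$, then $v_n\to0$.*

*Proof* For fixed $i$ we have $v_{n-i}=\tau_{n-i}\cdots\tau_{n-1}v_n+o(1)$. Hence $\|x_n-x_{n-j}\|\ge j\|v_n\|-o(1)$ for each fixed $j$. Take the upper limit in $n$ and let $j\to\infty$. ∎

**Lemma 2.2** *Let $0\le\theta<1$. Let $m(\varepsilon)$ be smooth and complex valued, with $m=1+i\mu\varepsilon+O(\varepsilon^2)$ and $|m|^2=1-D\varepsilon^2+O(\varepsilon^3)$, where $\mu,D\in\mathbb R$. As $\varepsilon\to0$, one root of $z^2=m((1+\theta)z-\theta)$ tends to $\theta$. The other is smooth in $\varepsilon$ and satisfies*
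$$
z=1+\frac{i\mu\varepsilon}{1-\theta}+O(\varepsilon^2),\qquad (1-\theta)(|z|^2-1)=(\Theta\mu^2-D)\varepsilon^2+O(\varepsilon^3).
$$

*Proof* At $\varepsilon=0$ the roots $1$ and $\theta$ are simple. Implicit differentiation gives the first expansion, and so $|z|^2-1=O(\varepsilon^2)$. The second follows by expanding
$$|z|^4=|m|^2\big((1+\theta)|z|^2-\theta+\theta(1+\theta)|z-1|^2\big).\qquad∎$$

## 3 The relaxed inertial normal S-iterative method and its convergence analysis

### 3.1 The parameter condition

We run (1) from arbitrary $x_0,x_1\in X$ and assume:

- (D1) $0<a\le\alpha_n\le b<\infty$ for all $n$;
- (D2) $\{\theta_n\}$ is nondecreasing and $0\le\theta_n\le\theta<1$.

For $\alpha>0$ and $\rho\ge0$, define
$$
H_\alpha(\rho)=\frac{\alpha(c-\alpha)+\kappa\rho^2}{(\alpha+\rho)^2},\qquad \rho_0=\frac{c-\alpha}{\kappa},
$$
$$
\rho_-=\max\Big\{0,\frac{1-\theta-(\beta-1)\theta\alpha}{\beta-\theta}\Big\},\qquad \rho_+=1+(\beta-1)\alpha .
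$$
Then $0\le\rho_-\le1\le\rho_+$. Set
$$
K(\alpha,\theta)=\min_{\rho_-\le\rho\le\rho_+}H_\alpha(\rho),\qquad K_0(\alpha)=\min_{0\le\rho\le\rho_+}H_\alpha(\rho).
$$
In $K_0$ we also allow $\beta=\infty$, meaning that $\rho$ ranges over $[0,\infty)$.

Since $H_\alpha'(\rho)=2\alpha\kappa(\rho-\rho_0)/(\alpha+\rho)^3$, each minimum is attained at the point of the interval nearest to $\rho_0$. For $\alpha\le c$ we have $H_\alpha(\rho_0)=K_\infty(\alpha)$, and $K_\infty$ is decreasing on $(0,c]$.

The parameter condition is
$$
\Theta(\theta)\le K(\alpha,\theta)\qquad\text{for all }\alpha\in[a,b]. \tag{P}
$$
We call (P) *strict* if the inequality is strict for every $\alpha\in[a,b]$. Two special cases are
$$
\theta=0:\quad b(b-1-\kappa)\le\frac{\kappa}{\beta^2};\qquad\qquad \beta=1:\quad \Theta\le\frac{\alpha(1+\kappa-\alpha)+\kappa}{(1+\alpha)^2}\ \text{ on }[a,b]. \tag{5}
$$
By the first of these and continuity, (P) holds for some $b>1+\kappa$ and $\theta>0$.

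The function $\Theta$ increases with $\theta$, and $\rho_-$ does not increase with $\theta$. Hence (P) and its strict form persist when $\theta$ is decreased. **In the convergence proofs we may, and do, assume $\theta=\lim\theta_n$.**

Fix $p\in\operatorname{Fix}(T)$ and write
$$
r_n=Tw_n-w_n,\quad s_n=Ty_n-y_n,\quad v_n=x_n-x_{n-1},\quad \phi_n=\|x_n-p\|^2 .
$$
Direct expansion gives
$$
v_{n+1}=\theta_nv_n+\alpha_nr_n+s_n, \tag{6}
$$
$$
\begin{aligned}
\|w_n-p\|^2&=(1+\theta_n)\phi_n-\theta_n\phi_{n-1}+\theta_n(1+\theta_n)\|v_n\|^2,\\
\|y_n-p\|^2&=\|w_n-p\|^2-\alpha_n(c-\alpha_n)\|r_n\|^2-\alpha_ne_p(w_n),\\
\phi_{n+1}&=\|y_n-p\|^2-\kappa\|s_n\|^2-e_p(y_n).
\end{aligned}\tag{7}
$$

We say that the orbit has *property* (L) if $r_n,s_n,v_n\to0$ and $\lim\|x_n-p\|$ exists for every $p\in\operatorname{Fix}(T)$. It has *property* (L⁺) if, in addition, $\sum(\|r_n\|^2+\|s_n\|^2+\|v_n\|^2)<\infty$.

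### 3.2 Convergence theorems

In the next three propositions, $T$ is $\kappa$-strongly quasi-nonexpansive and (D1)–(D2) hold with $\theta=\lim\theta_n$. Their proofs are in Appendices I–III.

**Proposition 3.1** *Let $T$ be $\beta$-Lipschitz with $1\le\beta\le\infty$, where $\beta=\infty$ imposes no continuity. If $0<\Theta\le K_0$ on $[a,b]$, then (L) holds. If $\Theta<K_0$ on $[a,b]$, then (L⁺) holds.*

**Proposition 3.2** *Let $\theta=0$ and $1\le\beta<\infty$. If $T$ is $\beta$-Lipschitz and $b(b-c)<\kappa/\beta^2$, then (L⁺) holds. If $T$ is centred $\beta$-Lipschitz and $b(b-c)=\kappa/\beta^2$, then (L) holds.*

**Proposition 3.3** *Let $T$ be centred $\beta$-Lipschitz, $\theta>0$ and $b>1$. Suppose that $\rho_->\rho_0$ at $\alpha=b$. If $\Theta\le K(b,\theta)$, then (L) holds. If $\Theta<K(b,\theta)$, then (L⁺) holds.*

We can now state the main result.

**Theorem 3.1** *Let $\kappa>0$, $1\le\beta<\infty$, $0<a\le b$ and $0\le\theta<1$.*

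*(a) Suppose that (P) holds. Let $S,T$ satisfy (A), with $T$ $\kappa$-strongly quasi-nonexpansive and centred $\beta$-Lipschitz. Then every sequence generated by (1) under (D1)–(D2) converges weakly to a point of $\operatorname{Fix}(S)$.*

*(b) If in (a) the condition (P) is strict, then*
$$\sum_n\big(\|x_{n+1}-x_n\|^2+\|x_n-Tx_n\|^2\big)<\infty,\qquad \min_{i\le n}\|x_i-Tx_i\|=o(1/\sqrt n).$$

*(c) Suppose that (P) fails at some $\alpha\in[a,b]$. Then there are a $\kappa$-strongly quasi-nonexpansive, centred $\beta$-Lipschitz operator $T:\mathbb R^3\to\mathbb R^3$ with $\operatorname{Fix}(T)=\{0\}$, and a starting point $x_0=x_1$, such that (1) with $\alpha_n\equiv\alpha$ and $\theta_n\equiv\theta$ gives $\|x_n\|\to\infty$.*

The operator in (c) satisfies (A) with $S=T$. Thus (P) is necessary and sufficient for convergence over the class.

*Proof* We first show that (P) gives (L), and that strict (P) gives (L⁺). For $\theta=0$ this is Proposition 3.2, by (5). For $\theta>0$ there are three cases.

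- If $b\le1$, then $\rho_0\ge1\ge\rho_-$ on $[a,b]$. So $K=K_0$ there, and Proposition 3.1 applies.
- If $b>1$ and $\rho_-\le\rho_0$ at $\alpha=b$, then $b\le c$ and $K(b,\theta)=K_\infty(b)$. On $[a,b]$ we have $K_0(\alpha)\ge K_\infty(\alpha)\ge K_\infty(b)$, so Proposition 3.1 applies again.
- Otherwise Proposition 3.3 applies.

By (L), $\{w_n\}$ is bounded, $w_n-Tw_n\to0$ and $x_n-w_n\to0$. By (A), every weak cluster point of $\{x_n\}$ lies in $\operatorname{Fix}(S)$. Opial's lemma gives (a).

Part (b) follows from (L⁺) and $\|x_{n+1}-Tx_{n+1}\|\le\beta\|s_n\|$. Part (c) is proved in Appendix IV. ∎

The same argument, using only Propositions 3.1 and 3.2, gives a result for the ordinary Lipschitz constant.

**Theorem 3.2** *Assume (A) and (D1)–(D2). Let $T$ be $\kappa$-strongly quasi-nonexpansive and $\beta$-Lipschitz, with $1\le\beta\le\infty$. Suppose that either*

- *$\Theta<K_0(\alpha)$ for all $\alpha\in[a,b]$, or*
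- *$\theta=0$, $\beta<\infty$ and $b(b-1-\kappa)<\kappa/\beta^2$.*

*Then $\{x_n\}$ converges weakly to a point of $\operatorname{Fix}(S)$, and $\sum\|w_n-Tw_n\|^2<\infty$. If $\beta<\infty$, the conclusions of Theorem 3.1(b) also hold.*

**Remark 3.1**

(i) For $\beta\ge1$, Theorem 3.2 contains [16, Theorem 3.4]. Indeed, (2) implies
$$\mathcal E(1-\theta)^2-\theta(1+\theta)\ge\mathcal E(1-\theta)-\theta(1+\max\{1,\mathcal E\})>0,$$
and therefore $\Theta<\mathcal E\le\alpha(c-\alpha)/(1+\alpha\beta)^2\le K_0(\alpha)$ on $[a,b]$.

(ii) The case $\beta=\infty$ is the known range (3), with variable $\alpha_n$. For $\alpha<c$, one has $K(\alpha,\theta)>K_\infty(\alpha)$ whenever $\rho_0\notin[\rho_-,\rho_+]$. When $\beta=1$ this happens for every $\alpha\ne1$.

(iii) If $\beta<\infty$ and either $\theta=0$ or $b\le1$, Theorem 3.2 is sharp except for the case of equality. This follows from Theorem 3.1(c) and Remark 2.1(i).

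The strict condition is stable under perturbations of $T$, including discontinuous ones. The proof is in Appendix V.

**Theorem 3.3** *Let (P) be strict. There is $\sigma\in(0,\kappa)$, depending only on $\kappa,\beta,a,b,\theta$, with the following property. Assume (A) and (D1)–(D2) with $\theta_n\to\theta$. Let $T$ be $(\kappa-\sigma)$-strongly quasi-nonexpansive, and let $N=cT-\kappa I$ satisfy, for all $x,x'\in X$,*
$$
\|Nx-Nx'\|\le(\gamma+\sigma)\|x-x'\|+\sigma\big(\|x-Tx\|+\|x'-Tx'\|\big). \tag{8}
$$
*Then $\{x_n\}$ converges weakly to a point of $\operatorname{Fix}(S)$, and $\sum\|w_n-Tw_n\|^2<\infty$.*

### 3.3 A deduction for firmly nonexpansive operators

The following replaces the sufficient conditions of [16, Corollary 3.5 and Theorem 3.7] by an exact one.

**Corollary 3.1** *Method (1) converges weakly to a fixed point for every firmly nonexpansive $T$ having a fixed point, and for all parameters satisfying (D1)–(D2), if and only if*
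$$
\frac{2b^2}{(1+b)^2}+\frac{\theta(1+\theta)}{(1-\theta)^2}\le1. \tag{9}
$$
*The same holds for resolvents of maximally monotone operators having a zero. For $\theta=0$, condition (9) is $b\le1+\sqrt2$.*

*Proof* Take $\kappa=\beta=1$ and $S=T$. Then $K(\alpha,\theta)=1-2\alpha^2/(1+\alpha)^2$, which decreases in $\alpha$. For nonexpansive $T$, the operator $I-T$ is demiclosed at zero, and the firmly nonexpansive operators on $X$ are exactly the resolvents of maximally monotone operators [5]. Apply Theorem 3.1. ∎

## 4 Applications to pseudo-monotone variational inequality problems

Let $F:X\to X$ be $L$-Lipschitz and pseudo-monotone, that is, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. Let the solution set $\Omega$ of $\mathrm{VI}(C,F)$ be nonempty, and let $q=\lambda L\in(0,1)$.

The seed operator is $S_\lambda=P_C(I-\lambda F)$, and $\operatorname{Fix}(S_\lambda)=\Omega$. The methods RInS-KEM, RInS-TEM and RInS-SEM are (1) with $T$ equal, respectively, to
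$$
E_\lambda x=P_C(x-\lambda FS_\lambda x),\qquad T_\lambda x=S_\lambda x-\lambda(FS_\lambda x-Fx),\qquad U_\lambda x=P_{C_x}(x-\lambda FS_\lambda x),
$$
where $C_x=\{w:\langle x-\lambda Fx-S_\lambda x,\,w-S_\lambda x\rangle\le0\}$.

We assume that $I-S_\lambda$ is demiclosed at zero. This holds if $\dim X<\infty$, if $F$ is monotone, or if $F$ is sequentially weak-to-weak continuous; see [16, Propositions 4.1 and 4.2] and [19].

**Lemma 4.1** *Let $\kappa=(1-q)/(1+q)$ and $T\in\{E_\lambda,T_\lambda,U_\lambda\}$.*

*(a) $T$ is $\kappa$-strongly quasi-nonexpansive, the pair $S_\lambda,T$ satisfies (A), and $\|Tx-S_\lambda x\|\le\frac q{1-q}\|x-Tx\|$.*

*(b) $E_\lambda$ is centred $(1+q+q^2)$-Lipschitz, and $T_\lambda$ is centred $(1+2q+2q^2)$-Lipschitz.*

*Proof* (a) Put $y=S_\lambda x$ and $z=Tx$, and let $p\in\Omega$. Pseudo-monotonicity gives $\langle Fy,y-p\rangle\ge0$. We recall the classical estimates [9, 12, 18]
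$$
\|z-y\|\le q\|x-y\|,\qquad \|z-p\|^2\le\|x-p\|^2-(1-q^2)\|x-y\|^2. \tag{10}
$$
For $E_\lambda$ and $U_\lambda$, we have $y=P_D(x-\lambda Fx)$ and $z=P_D(x-\lambda Fy)$, where $D=C$ or $D=C_x\supseteq C$. This gives the first estimate. The second follows from
$$
\|z-p\|^2\le\|x-p\|^2-\|x-y\|^2-\|y-z\|^2+2\langle x-\lambda Fy-y,z-y\rangle,
$$
whose last term is at most $2q\|x-y\|\|y-z\|\le q^2\|x-y\|^2+\|y-z\|^2$.

For $T_\lambda$, the first estimate is immediate. The second follows from
$$
\|z-p\|^2=\|x-p\|^2-\|x-y\|^2+\lambda^2\|Fx-Fy\|^2+2\langle y-x+\lambda Fx,y-p\rangle-2\lambda\langle Fy,y-p\rangle,
$$
whose last two terms are nonpositive.

By (10), $(1-q)\|x-y\|\le\|x-z\|\le(1+q)\|x-y\|$. Together with (10), this gives all the assertions of (a).

(b) The operator $R=cP_C-\kappa I=\frac c2(2P_C-I)+\frac{1-\kappa}2I$ is nonexpansive, and $G=\lambda FS_\lambda$ is $q(1+q)$-Lipschitz. We have
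$$
cE_\lambda-\kappa I=R(I-G)-\kappa G,\qquad cT_\lambda-\kappa I=R(I-\lambda F)+\lambda F-cG .
$$
Since $c(1+q)=2$, these operators have Lipschitz constants at most $1+cq(1+q)$ and $1+2cq(1+q)$. ∎

**Remark 4.1** Contrary to [16, Proposition 4.5(a)], $U_\lambda$ need not be Lipschitz. For $X=\mathbb R$, $C=[0,\infty)$, $Fx=x-1$ and $\lambda=1/2$, one has $U_\lambda(-1)=-1/2$, while $U_\lambda x=0$ for $x<-1$. This is why we need Theorem 3.3.

**Theorem 4.1** *Let $F$ be pseudo-monotone and $L$-Lipschitz, $\Omega\ne\emptyset$, $q=\lambda L\in(0,1)$, and $I-S_\lambda$ demiclosed at zero. Assume (D1)–(D2).*

*(a) With $\kappa=(1-q)/(1+q)$, the iterates converge weakly to a point of $\Omega$:*

- *for RInS-KEM, if (P) holds with $\beta=1+q+q^2$;*
- *for RInS-TEM, if (P) holds with $\beta=1+2q+2q^2$;*
- *for RInS-SEM, if $b<1+\kappa$ and $\Theta<K_\infty(b)$.*

*(b) Suppose that (9) holds strictly and $\theta_n\to\theta$. There is $q_0=q_0(a,b,\theta)>0$ such that, whenever $\lambda L\le q_0$, all three methods converge weakly to a point of $\Omega$, with $\min_{i\le n}\|w_i-S_\lambda w_i\|=o(1/\sqrt n)$.*

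*(c) Suppose that (9) fails. For all $\lambda,L>0$ there is a monotone linear $L$-Lipschitz operator $F$ on $C=X=\mathbb R^2$ for which all three methods, with $\alpha_n\equiv b$, $\theta_n\equiv\theta$ and any $x_0=x_1\ne0$, are unbounded.*

*Proof* (a) Combine Lemma 4.1 with Theorems 3.1 and 3.2.

(b) Take $\sigma$ from Theorem 3.3 with $\kappa=\beta=1$. The operator $2S_\lambda-I=(2P_C-I)(I-\lambda F)-\lambda F$ is $(1+2q)$-Lipschitz. If $2q/(1-q)\le\sigma$, Lemma 4.1(a) shows that each of the three operators satisfies (8) and is $(1-\sigma)$-strongly quasi-nonexpansive. So $q_0=\sigma/(2+\sigma)$ works. The rate follows from $(1-q)\|w_n-S_\lambda w_n\|\le\|r_n\|$.

(c) Identify $\mathbb R^2$ with $\mathbb C$, and let $Fx=-i(\varepsilon/\lambda)x$ with $0<\varepsilon\le\lambda L$. All three operators are multiplication by $1+i\varepsilon-\varepsilon^2$. Hence $x_{n+1}=mw_n$, where
$$m=(1+i\varepsilon-\varepsilon^2)(1+ib\varepsilon-b\varepsilon^2).$$
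Lemma 2.2 applies with $\mu=1+b$ and $D=1+2b-b^2$. Failure of (9) means $\Theta\mu^2>D$, so $|z|>1$ for small $\varepsilon$. The other root differs from $1$, so the solution with $x_0=x_1\ne0$ has a nonzero component along $z^n$. ∎

## 5 Numerical comparison of the parameter ranges

The table gives, to four decimals, the supremum of the admissible inertia for firmly nonexpansive operators and constant relaxation $\alpha$. A dash means that the condition admits no value of $\theta$.

| $\alpha$ | Condition (2) | Condition (3) | Exact condition (9) |
|---|---|---|---|
| 0.5 | 0.1304 | 0.2915 | 0.2967 |
| 1 | 0.1111 | 0.2361 | 0.2361 |
| 1.5 | 0.0545 | 0.1547 | 0.1667 |
| 1.9 | 0.0102 | 0.0438 | 0.1032 |
| 2 | – | – | 0.0856 |
| 2.4 | – | – | 0.0034 |

## 6 Concluding remarks and further research

Condition (P) describes exactly when (1) converges over each class of centred Lipschitz, strongly quasi-nonexpansive operators. Three matters remain open here: the rate on the boundary of (P), the exact range for the ordinary Lipschitz constant when $b>1$ and $\theta>0$, and the exact range of each extragradient method at a fixed stepsize.

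## Appendix-I: Proof of Proposition 3.1

Under either hypothesis $K_0>0$ on $[a,b]$. Since $H_\alpha(0)=(c-\alpha)/\alpha$, this forces $b<c$. We claim that
$$
D_n:=\alpha_n(c-\alpha_n)\|r_n\|^2+\kappa\|s_n\|^2\ge K_0(\alpha_n)\big(\alpha_n\|r_n\|+\|s_n\|\big)^2. \tag{11}
$$
If $\alpha_n\ge1$ or $\beta=\infty$, then $K_0(\alpha_n)$ is the minimum of $H_{\alpha_n}$ on $[0,\infty)$, and (11) follows by homogeneity and continuity. Otherwise, $s_n=Ty_n-Tw_n+(1-\alpha_n)r_n$ gives $\|s_n\|\le\rho_+\|r_n\|$, which again yields (11).

By (7),
$$
\phi_{n+1}\le(1+\theta_n)\phi_n-\theta_n\phi_{n-1}+\theta_n(1+\theta_n)\|v_n\|^2-D_n. \tag{12}
$$
By (6),
$$
\|\alpha_nr_n+s_n\|^2=(1-\theta_n)\|v_{n+1}\|^2-\theta_n(1-\theta_n)\|v_n\|^2+\theta_n\|v_{n+1}-v_n\|^2 .
$$
As in [2, 14], put $W_n=\phi_n-\theta_{n-1}\phi_{n-1}+\Theta(1-\theta_{n-1})\|v_n\|^2$ for $n\ge2$. Using $\theta_n(1+\theta_n)\le\Theta(1-\theta_n)^2$ and $\theta_{n-1}\le\theta_n$, we obtain
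$$
W_n-W_{n+1}\ge\Theta\theta_n\|v_{n+1}-v_n\|^2+\big(K_0(\alpha_n)-\Theta\big)\big(\alpha_n\|r_n\|+\|s_n\|\big)^2. \tag{13}
$$
Thus $\phi_n\le\theta\phi_{n-1}+W_2$, and $\{x_n\}$ is bounded. Hence $W_n$ is bounded below, so it converges and the right side of (13) is summable.

In the strict case, $K_0-\Theta$ has a positive minimum on $[a,b]$. So $r_n$ and $s_n$ are square summable, and by (6) so is $v_n$. If instead we only know $0<\Theta\le K_0$, then $v_{n+1}-v_n\to0$, and Lemma 2.1 gives $v_n\to0$.

In both cases $W_n-(1-\theta)\phi_n\to0$, so $\phi_n$ converges. Then (12) gives $D_n\to0$, and hence $r_n,s_n\to0$. ∎

## Appendix-II: Proof of Proposition 3.2

Here $w_n=x_n$, and $\|r_{n+1}\|=\|Tx_{n+1}-Ty_n\|\le\beta\|s_n\|$. Put $\ell=\max\{0,b(b-c)\}$. By (7),
$$
\|y_n-p\|^2-\|y_{n+1}-p\|^2\ge\kappa\|s_n\|^2-\ell\|r_{n+1}\|^2+e_p(y_n). \tag{14}
$$
If $\ell\beta^2<\kappa$, the right side is at least $(\kappa-\ell\beta^2)\|s_n\|^2$. So $\|y_n-p\|$ converges, and $s_n,r_n,v_n$ are square summable. Since $x_{n+1}=y_n+s_n$, (L⁺) follows.

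Now let $\ell\beta^2=\kappa$, with $T$ centred $\beta$-Lipschitz. Put $E_n=r_{n+1}-\beta s_n$. Applying (4) to the pair $x_{n+1},y_n$ gives
$$
\beta^2\|s_n\|^2-\|r_{n+1}\|^2=-\|E_n\|^2-2\beta\langle E_n,s_n\rangle\ge\frac\kappa\gamma\|E_n\|^2 .
$$
By (14), $\|y_n-p\|$ converges, $E_n\to0$ and $e_p(y_n)\to0$. The sequences $y_n$ and $s_n$ are bounded. Substituting $x_{n+1}=y_n+s_n$ and $r_{n+1}=\beta s_n+o(1)$ gives
$$
0\le e_p(x_{n+1})=\beta e_p(y_n)-\beta\big(2+c(\beta-1)\big)\|s_n\|^2+o(1).
$$
Hence $s_n\to0$, and (L) follows. ∎

## Appendix-III: Proof of Proposition 3.3

**Step 1: constants.** Let $\rho$ be the value of $\rho_-$ at $\alpha=b$. Since $\rho>\rho_0$, we have $K(b,\theta)=H_b(\rho)$. Thus
$$
\Delta:=b(c-b)+\kappa\rho^2-\Theta(b+\rho)^2\ge0,
$$
with $\Delta>0$ in the strict case.

If $\rho=0$, then $\rho_0<0$ and $H_b(0)<0$, which is impossible. So $0<\rho\le1$. From $c-b<\kappa\rho$ and $\Delta\ge0$ we get $\kappa\rho>\Theta(b+\rho)$. Define
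$$
V=\frac{b+\rho}{1-\theta},\qquad d=\theta V,\qquad u=V-\rho=b+d,\qquad \nu=\frac{(1-\theta)\big(\kappa\rho-\Theta(b+\rho)\big)}{\beta-\theta}>0,
$$
$$
J=\kappa\rho-\beta\nu,\qquad k=\frac Ju,\qquad \eta=\frac{\nu}{\rho+d},\qquad \xi=\frac\eta\gamma .
$$
The definitions of $\rho$ and $\nu$ give
$$
\beta\rho+(\beta-1)d=1,\qquad (1-\theta)J=\theta(1+\theta)V+\theta(\beta-1)\nu,\qquad \kappa\rho=J+\eta(1+d). \tag{15}
$$
In particular, $(1-\theta)J\ge(1+\theta)d$. So $J\ge d$ and $k>0$.

**Step 2: the Lyapunov function.** For $(r,s,v)\in X^3$ and $t\in[0,\theta]$, put $E=r-\beta s-(\beta-1)tv$ and
$$
\begin{aligned}
Q_{\alpha,t}&=\alpha(c-\alpha)\|r\|^2+\kappa\|s\|^2-t(1+t)\|v\|^2+k\|v-s\|^2-k\|tv+\alpha r\|^2,\\
\Psi_t&=\frac c\gamma\|E\|^2+2\langle E,s+tv\rangle .
\end{aligned}
$$
These forms are given by real symmetric $3\times3$ matrices. Inequalities between them can therefore be checked for real $r,s,v$.

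Let
$$W_n=\|y_n-p\|^2-\theta_n\phi_n+k\|y_n-x_n\|^2.$$
We have $y_n-x_n=v_{n+1}-s_n$ and $y_{n+1}-x_{n+1}=\theta_{n+1}v_{n+1}+\alpha_{n+1}r_{n+1}$. Hence (7) and $\theta_n\le\theta_{n+1}$ give
$$
W_n-W_{n+1}\ge Q_{\alpha_{n+1},\theta_{n+1}}(r_{n+1},s_n,v_{n+1}). \tag{16}
$$
Also $w_{n+1}-y_n=s_n+\theta_{n+1}v_{n+1}$ and $Tw_{n+1}-Ty_n=r_{n+1}+\theta_{n+1}v_{n+1}$. So (4) gives
$$
\Psi_{\theta_{n+1}}(r_{n+1},s_n,v_{n+1})\le0. \tag{17}
$$

**Step 3: the form $M=Q_{b,\theta}+\eta\Psi_\theta$.** We show that, for some $\delta_0>0$,
$$
M(r,s,v)\ge\Delta\|r\|^2+\delta_0\big(\|r-v/V\|^2+\|s/\rho-v/V\|^2\big). \tag{18}
$$

Let $f=(1,\rho,V)$. At $f$ we have $E=0$ by (15). Thus $M(f)=\Delta$, and half the gradient of $\eta\Psi_\theta$ at $f$ is $\nu\,(1,-\beta,-(\beta-1)\theta)$. The last two components of half the gradient of $Q_{b,\theta}$ at $f$ are $\kappa\rho-J$ and $(1-\theta)J-\theta(1+\theta)V$. By (15) and the definition of $J$, the matrix of $M$ therefore maps $f$ to $(\Delta,0,0)$.

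Using $\gamma-c(\beta-1)=1$ and $c\beta-\gamma=\kappa$, the off-diagonal entries of this matrix are
$$
M_{rs}=-\kappa\xi,\qquad M_{rv}=\theta(\xi-kb),\qquad M_{sv}=-k-\theta\big(\beta\xi+(\beta-1)\eta\big).
$$
A symmetric matrix that annihilates $f$ is determined by its off-diagonal entries. Consequently,
$$
M=\Delta\|r\|^2+m_1\|r-s/\rho\|^2+m_2\|r-v/V\|^2+m_3\|s/\rho-v/V\|^2,
$$
where
$$
m_1=\kappa\rho\xi,\qquad m_2=dkb-d\xi,\qquad m_3=\rho Vk+\rho d\big(\beta\xi+(\beta-1)\eta\big).
$$
To prove (18), it suffices to show that $m_2+m_3>0$ and $m_1(m_2+m_3)+m_2m_3>0$.

Write $m_2=Y_1-d\xi$ and $m_3=Y_2+d\xi$, so that $Y_1=dkb>0$. The first identity in (15) gives
$$Y_2\ge\rho Vk-(\beta-1)\xi d^2.$$
The third identity and $(\beta-1)\kappa\le\gamma-1$ give
$$
(\beta-1)\xi\le\Big(1-\frac1\gamma\Big)\frac{\rho}{1+d}.
$$
Since $Vk\ge J\ge d$, it follows that $Y_2\ge\rho d-\rho d^2/(1+d)>0$.

Next, $b+\theta\rho=(1-\theta)u$, so
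$$
Y_1+\rho Vk=dk\Big(b+\frac\rho\theta\Big)\ge dk(b+\theta\rho)=d(1-\theta)J>d^2 .
$$
Therefore
$$m_2+m_3=Y_1+Y_2>d^2-(1-1/\gamma)d^2=d^2/\gamma.$$
Finally, $m_1\ge(\eta+d)\xi$ by (15). Hence
$$
\begin{aligned}
m_1(m_2+m_3)+m_2m_3&=m_1(Y_1+Y_2)+Y_1Y_2+d\xi(Y_1-Y_2)-d^2\xi^2\\
&\ge\eta\xi(Y_1+Y_2)-d^2\xi^2>0 .
\end{aligned}
$$
This proves (18).

**Step 4: variable parameters.** We show that there is $\delta>0$ such that, for all $\alpha\in[a,b]$ and $t\in[\theta-\delta,\theta]$,
$$
Q_{\alpha,t}+\mu\Psi_t\ge\delta M\qquad\text{for some }\mu\in[0,\eta]. \tag{19}
$$

*The case $\alpha\le1$.* Here $\alpha(c-\alpha)\|r\|^2\ge\kappa\|\alpha r\|^2$. The Cauchy–Schwarz inequality gives
$$
\frac{\|s\|^2}\rho+\frac{\|v-s\|^2}u\ge\frac{\|v\|^2}V,\qquad \frac{\|\theta v+\alpha r\|^2}{u}\le\frac{\theta\|v\|^2}{V}+\frac{\|\alpha r\|^2}{b}.
$$
Hence
$$
Q_{\alpha,\theta}\ge\Big(\kappa-\frac Jb\Big)\|\alpha r\|^2+\Big(\kappa-\frac J\rho\Big)\|s\|^2+\Big(\frac{(1-\theta)J}V-\theta(1+\theta)\Big)\|v\|^2 .
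$$
By (15), the first two coefficients are positive and the third is nonnegative. When $r=s=0$, the form equals $(1+\theta)(k(1-\theta)-\theta)\|v\|^2$, and $k(1-\theta)>(1-\theta)J/V>\theta$. So $Q_{\alpha,\theta}$ is positive definite. By compactness, $Q_{\alpha,t}$ is uniformly positive definite for $\alpha\in[\min\{a,1\},1]$ and $t$ near $\theta$. This gives (19) with $\mu=0$.

*The case $\alpha=b$.* Write $Q_{b,t}+\eta\Psi_t=M+(\theta-t)G_t$, where $G_t$ is a quadratic form depending continuously on $t$. Differentiating at $t=\theta$ gives
$$
G_\theta(f)=(1+2\theta)V^2+2JV+2\nu(\beta-1)V>0 .
$$
By (18), $M$ is positive semidefinite on $\mathbb R^3$, with kernel contained in $\mathbb Rf$. Thus $G_\theta+\Lambda M$ is positive definite for some $\Lambda>0$, and so is $G_t+\Lambda M$ for $t$ near $\theta$. For $t\le\theta$ close to $\theta$, we conclude that
$$Q_{b,t}+\eta\Psi_t\ge\big(1-(\theta-t)\Lambda\big)M\ge M/2.$$

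*The case $1<\alpha<b$.* The form $Q_{\alpha,t}$ is concave in $\alpha$, and $\Psi_t$ does not depend on $\alpha$. So (19) follows by taking a convex combination of the cases $\alpha=1$ and $\alpha=b$.

**Step 5: conclusion.** By (16), (17) and (19), for all large $n$,
$$
W_n-W_{n+1}\ge\delta M(r_{n+1},s_n,v_{n+1})\ge0. \tag{20}
$$
Since $\phi_{n+1}\le\|y_n-p\|^2\le\theta\phi_n+W_n$, the sequence $\{x_n\}$ is bounded. Hence $W_n$ is bounded below and converges, and the middle term of (20) is summable.

By (18), $r_n=v_n/V+o(1)$ and $s_n=\rho v_{n+1}/V+o(1)$. Substituting in (6) gives
$$
uv_{n+1}=(\theta_nV+\alpha_n)v_n+o(1),\qquad a\le\theta_nV+\alpha_n\le u .
$$
Lemma 2.1 yields $v_n\to0$, and then $r_n,s_n\to0$. Therefore $W_n-(1-\theta)\phi_n\to0$, so $\phi_n$ converges. This is (L).

If $\Delta>0$, then $M$ is positive definite, and (20) gives (L⁺). ∎

## Appendix-IV: Proof of Theorem 3.1(c)

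Let $\rho_*$ minimize $H_\alpha$ on $[\rho_-,\rho_+]$. Then $H_\alpha(\rho_*)<\Theta$, and $\rho_*$ lies between $1$ and $\max\{0,\rho_0\}$. If $\rho_*=1$, put $\rho=1$. Otherwise, choose $\rho$ strictly between $\rho_*$ and $1$, with $H_\alpha(\rho)<\Theta$.

**Step 1: an expanding spiral.** For small $\varepsilon>0$, put $\chi=e^{-\varepsilon^3}$ and
$$
A=1+\frac\alpha c(\chi e^{i\varepsilon}-1),\qquad B=1+\frac1c(\chi e^{i\rho\varepsilon}-1),\qquad m=AB .
$$
Lemma 2.2 applies with $\mu=(\alpha+\rho)/c$ and $D=(\alpha(c-\alpha)+\kappa\rho^2)/c^2$. Since $H_\alpha(\rho)<\Theta$, the root $z$ satisfies $|z|>1$ for small $\varepsilon$. Moreover,
$$
\omega_1:=\arg A=\frac{\alpha\varepsilon}c+O(\varepsilon^2),\qquad \omega_2:=\arg z=\frac{(\alpha+\rho)\varepsilon}{c(1-\theta)}+O(\varepsilon^2),
$$
so $0<\omega_1<\omega_2$. By continuity, there are arbitrarily small $\varepsilon$ for which $2\pi/\omega_2$ is an integer. We use only such $\varepsilon$.

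Let $g$ be the continuous $\omega_2$-periodic function that is affine on $[0,\omega_1]$ and on $[\omega_1,\omega_2]$, with $g(0)=\varepsilon$ and $g(\omega_1)=\rho\varepsilon$. If $\rho=1$, then $g$ is constant. Otherwise $\beta>1$, and the two slopes of $g$ tend, as $\varepsilon\to0$, to
$$
g_1=\frac{c(\rho-1)}\alpha,\qquad g_2=\frac{c(1-\rho)(1-\theta)}{\theta\alpha+\rho}.
$$
Both limits lie in $(-1,\gamma-1)$:

- If $\rho<1$, then $\rho>\rho_-$ gives $0<g_2<\gamma-1$. Also $\rho>\max\{0,\rho_0\}\ge(c-\alpha)/c$ gives $-1<g_1<0$.
- If $\rho>1$, then $\rho<\rho_+$ gives $0<g_1<\gamma-1$. Also $\rho<\rho_0<c/\kappa$ gives $0>g_2\ge-c(\rho-1)/\rho>-1$.

We can thus fix $\varepsilon$ so that $0\le1+g'\le\gamma$ almost everywhere. Define $N_1:\mathbb C\to\mathbb C$ by
$$N_1\zeta=\chi\zeta e^{ig(\arg\zeta)},\qquad N_10=0.$$
Then $|N_1\zeta|=\chi|\zeta|$. The map is continuous, and on each of finitely many sectors its derivative in orthonormal polar frames is $\operatorname{diag}(\chi,\chi(1+g'))$. So $N_1$ is $\chi\gamma$-Lipschitz.

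The sequence $\zeta_n=mz^{n-1}$ is an orbit of (1) for the operator $(\kappa I+N_1)/c$. Indeed, the equation for $z$ gives $w_n=z^n$, whose argument is a multiple of $\omega_2$. Hence $y_n=Az^n$, whose argument is $\omega_1$ modulo $\omega_2$. The next iterate is therefore $BAz^n=\zeta_{n+1}$. Clearly $|\zeta_n|\to\infty$.

**Step 2: starting from rest.** We add a third coordinate in order to reach this spiral from $x_0=x_1$.

Fix $\vartheta\in(\theta,1)$, and note that $1+\theta-\theta/\vartheta>\vartheta$. Choose $\tau>0$ so small that $c\tau<1$, $\alpha\tau<1$ and
$$(1-\tau)(1-\alpha\tau)(1+\theta-\theta/\vartheta)\ge\vartheta.$$
Define $\zeta^*\in\mathbb C$ by
$$\zeta_1+\frac\alpha c(N_1\zeta_1+\zeta^*-\zeta_1)=Az.$$
For $h>0$, let $\psi:\mathbb R\to[0,1]$ vanish on $(-\infty,(1-\alpha\tau)h]$, equal $1$ on $[h,\infty)$, and be affine in between. On $\mathbb C\times\mathbb R$, put
$$
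N(\zeta,t)=\big(N_1\zeta+\psi(t)\zeta^*,\ (1-c\tau)t\big),\qquad T=\frac{\kappa I+N}{c}.
$$

Without the term $\psi(t)\zeta^*$, the map $N$ has Lipschitz constant strictly below $\gamma$, and it multiplies norms by at most $\max\{\chi,1-c\tau\}<1$. That term vanishes at the origin and has Lipschitz constant $|\zeta^*|/(\alpha\tau h)$. So for large $h$, the map $N$ is $\gamma$-Lipschitz and $\|Nx\|<\|x\|$ for $x\ne0$. Thus $T$ belongs to the required class, and $\operatorname{Fix}(T)=\{0\}$.

Start at $x_0=x_1=(\zeta_1,h)$. The last coordinates $h_n$ of $x_n$ satisfy
$$h_{n+1}=(1-\tau)(1-\alpha\tau)\big(h_n+\theta(h_n-h_{n-1})\big).$$
By induction, $0<\vartheta h_n\le h_{n+1}\le h_n$. Hence the last coordinates of $y_n$ for $n\ge1$, and of $w_n$ for $n\ge2$, lie in $[0,(1-\alpha\tau)h]$, where $\psi=0$.

The term $\zeta^*$ therefore acts only at $w_1$, where it makes the first coordinate of $y_1$ equal to $Az$. Consequently, the first coordinate of $x_n$ is $\zeta_n$ for every $n\ge1$, and $\|x_n\|\to\infty$. ∎

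## Appendix-V: Proof of Theorem 3.3

We follow the case distinction in the proof of Theorem 3.1. All $O(\sigma)$ constants depend only on $\kappa,\beta,a,b,\theta$.

Now $e_p(x)\ge-\sigma\|Tx-x\|^2$. So the use of (7) adds an error of at most $\sigma(b\|r\|^2+\|s\|^2)$ to each of (13), (14) and (16), where $r$ and $s$ are the residuals appearing in that estimate. Also, (8) implies
$$
\|Tx-Tx'\|\le(\beta+\sigma)\|x-x'\|+\sigma\big(\|x-Tx\|+\|x'-Tx'\|\big).
$$
Lipschitz continuity was used once in each strict case, and it is replaced as follows.

- In Appendix I, for $\alpha_n<1$, we get $\|s_n\|\le(\rho_++O(\sigma))\|r_n\|$. So (11) holds with $K_0(\alpha_n)-O(\sigma)$ in place of $K_0(\alpha_n)$.
- In Appendix II, we get $\|r_{n+1}\|\le(\beta+O(\sigma))\|s_n\|$.
- In Appendix III, squaring (8) replaces the right side of (17) by $O(\sigma)(\|r_{n+1}\|^2+\|s_n\|^2+\|v_{n+1}\|^2)$.

Under strict (P), the unperturbed decreases in (13), (14) and (20) are at least fixed positive multiples of
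$$\|r_n\|^2+\|s_n\|^2,\qquad \|s_n\|^2,\qquad \|r_{n+1}\|^2+\|s_n\|^2+\|v_{n+1}\|^2,$$
respectively. In each case the total error is $O(\sigma)$ times the same quantity, so it is absorbed when $\sigma$ is small.

The inequality $\phi_{n+1}\le\|y_n-p\|^2$ remains valid because $\sigma<\kappa$. The three arguments therefore give (L⁺), and weak convergence follows as in Theorem 3.1(a). ∎
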